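\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}\,}
\newenvironment{proof}{\noindent{\em Proof.}}{\hfill$\Box$\medskip}

\title{Binary Adaptive Block Coders\\ with a Limited Number of Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive block coder has $K$ contexts, each with a code table. It selects the next context from the current one and the $n$-bit block just encoded. We study the smallest worst-case redundancy of such coders on binary memoryless sources, for ideal (non-integer) code lengths, $n\to\infty$, and $\sqrt n\ll K\leqslant n^{O(1)}$.

On infinite sequences it is asymptotically $\pi^2/(8K^2)$ nats per symbol if $K\ll n$, and $1/(2nK)$ if $K\gg n$. Deterministic coders attain both constants, and randomization does not improve them.

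We also treat sequences of $T\leqslant n^{O(1)}$ blocks, from sources with probabilities bounded away from $0$ and $1$, and locate two thresholds up to logarithmic factors. Matching the order of redundancy of an unrestricted universal code takes $T\sqrt n$ contexts. For $K\leqslant n$, coming within a constant factor of the limiting rate takes $K^4/n^2$ blocks. Between these thresholds our bounds do not match.
\end{abstract}

\section{Introduction}
A practical entropy coder retains only a small summary of the data it has seen. The Q-coder~\cite{QCoder} and CABAC~\cite{CABAC} estimate the probability of a bit with a small automaton, which is updated at every symbol. Reznik~\cite{Reznik} proposed to work with $n$-bit blocks instead. His coder stores an array of code tables, and the number of ones in the last one or two blocks tells it which table to use. He computed its redundancy, and found in experiments that it converges faster than both arithmetic coders.

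Counting the ones in recent blocks is only one way to use an array of tables. In this paper we ask what the best way achieves, and how soon it achieves it. We allow arbitrary tables and an arbitrary rule for passing from one context to the next, and we limit only the number $K$ of contexts. Code lengths are ideal, $n$ is large, and $K$ is much larger than $\sqrt n$ and at most polynomial in $n$.

For infinite sequences we find the order of the optimal redundancy throughout this range, and its exact constant for $K\ll n$ and for $K\gg n$. In the latter case $K$ contexts are worth as much as a stored sample of $K$ whole blocks. With about $n$ contexts the optimal rate is of order $1/n^2$, whereas the weight of the previous block gives order $1/n$.

Our optimal coder does most of its learning in contexts that are shared by very different sources, and it compresses poorly while it is there. We prove that a cost of this kind is unavoidable, for sequences of polynomial length and sources bounded away from the two constant ones. In particular, for $T\geqslant n$ blocks, a coder that keeps up with an unrestricted universal code needs about $\sqrt n$ times more contexts than the limiting formula suggests.

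Section 2 defines the problem and reviews earlier work. Section 3 states the results, and Sections 4 and 5 describe the coders. The two theorems are proved in Appendices A and B.

\section{Background Information}
Logarithms are natural. A memoryless source with parameter $p=1-q$ gives an $n$-bit block $w$ the probability $P_p(w)=p^kq^{n-k}$, where $k$ is the {\em weight\/} of $w$, that is, its number of ones. The $\binom nk$ blocks of weight $k$ form a {\em group}, which we order lexicographically. We write $D(\cdot\|\cdot)$ for relative entropy and $d(p\|r)$ for its value on single bits, so that
\begin{equation}
D(P_p\|P_r)=n\,d(p\|r)\leqslant \frac{n\,(p-r)^2}{r(1-r)}\,. \label{eq:chi}
\end{equation}
We also use the parameters $\theta(p)=\ln(p/q)$ and $\varphi(p)=\arcsin\sqrt p$.

An {\em adaptive block coder with $K$ contexts\/} consists of
\begin{itemize}
\item a set of at most $K$ contexts, including an initial context $S_1$;
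\item a {\em table\/} $Q_s$ for each context $s$, which is a positive probability distribution on $\{0,1\}^n$;
\item an update rule $S_{i+1}=f(S_i,w_i)$, which does not depend on $i$.
\end{itemize}
The $i$-th block is encoded with $-\ln Q_{S_i}(w_i)$ nats. In a {\em randomized\/} coder the rule $f$ may also use fresh random numbers known to the decoder.

The total redundancy on $T$ blocks is
\begin{equation*}
\rho(p,T)=\sum_{i=1}^T \E D(P_p\|Q_{S_i})\,.
\end{equation*}
Taking infima over deterministic coders with $K$ contexts, we define
\begin{equation}
R(n,K)=\inf\sup_{0\leqslant p\leqslant1}\,\lim_{T\to\infty}\frac{\rho(p,T)}{nT}\,,
\qquad
\rho_a(n,K,T)=\inf\sup_{a\leqslant p\leqslant1-a}\rho(p,T)\,. \label{eq:def}
\end{equation}
The limit exists because the contexts form a finite Markov chain.

These quantities measure the cost of not knowing the source. They leave out the cost of integer code lengths, which is the term $\Delta$ of~\cite{Reznik}. With Huffman tables that term can be a constant per block, so the gains found below call for arithmetic coding of the blocks. We count only what the model remembers between blocks. We do not charge for the current block, the registers of the arithmetic coder, or the description of $f$.

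The classical benchmark is Krichevsky's sample-based code, which has access to $t$ earlier symbols. For fixed $0<p<1$ its ideal redundancy rate is asymptotically
\begin{equation}
\frac1{2n}\ln\frac{t+n}{t}\,, \label{eq:kri}
\end{equation}
see \cite{KT,Reznik}, and \cite{BG} for a recent treatment. With no limit on memory, the total redundancy on $nT$ symbols is asymptotically $\frac12\ln(nT)$ \cite{KT,Rissanen}. It is attained by the Krichevsky--Trofimov (KT) distribution.

Limited memory has been studied mainly for machines updated at every symbol, that is, for $n=1$; see the survey~\cite{Survey}. Hellman and Cover~\cite{HC} treated two hypotheses. Samaniego~\cite{Samaniego} gave a randomized $K$-state estimator of $p$ with squared error $O(1/K)$, and Leighton and Rivest~\cite{LR} proved that this order is optimal. Berg, Ordentlich and Shayevitz~\cite{BOS} attained it with a deterministic machine. For logarithmic loss see \cite{Ryabko,RF,MF}. Hellman~\cite{Hellman} showed that a finite-state estimator of a Gaussian mean can be as good as a quantizer of that mean. Block coders turn out to behave like Hellman's estimator for $K\ll n$, and like Samaniego's for $K\gg n$.

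\section{Performance of Coders with $K$ Contexts}

\begin{theorem}
Fix $\gamma\geqslant1$, and let $n\to\infty$ with $K/\sqrt n\to\infty$ and $K\leqslant n^\gamma$. Then $R(n,K)=\Theta\big(\frac1{K^2}+\frac1{nK}\big)$, and
\begin{equation}
R(n,K)\sim
\begin{cases}
\dfrac{\pi^2}{8K^2}\,, & \text{if } K/n\to0\,,\\[3mm]
\dfrac1{2nK}\,, & \text{if } K/n\to\infty\,.
\end{cases} \label{eq:thm1}
\end{equation}
The same holds if randomized coders are allowed.
\end{theorem}

The first expression is the cost of covering all sources with $K$ tables. In that range the coder does as well as if it were told which table is best. The second expression is (\ref{eq:kri}) with $t=nK$. For $K=O(\sqrt n)$ the redundancy per block stays bounded away from zero, by (\ref{eq:cover}) below.

For comparison, the coder of~\cite{Reznik} with a one-block sample has $n+2$ contexts and rate $\frac{\ln 2}{2n}$. The optimal rate for this number of contexts is $\Theta(n^{-2})$. With a two-block sample it has to remember two weights, which makes about $n^2$ contexts (many with the same table), and its rate is $\frac{\ln(3/2)}{2n}$. The optimal rate is then asymptotically $\frac1{2n^3}$.

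The coder behind Theorem 1 converges very slowly. The next result describes what can be done on sequences of polynomial length. Put
\begin{equation*}
U=\min\{K,\;K^2/n\}\,.
\end{equation*}
Up to a constant factor, this is the number of sample blocks for which (\ref{eq:kri}) equals $R(n,K)$.

\begin{theorem}
Fix $0<a<1/2$ and $\gamma\geqslant1$. There are constants $c,C>0$ such that, for all large $n$, $C\sqrt n\leqslant K\leqslant n^\gamma$ and $2\leqslant T\leqslant n^\gamma$,
\begin{eqnarray}
\rho_a(n,K,T)&\geqslant& c\,\max\left\{1,\ \left(\frac{T\sqrt n}{K\sqrt{\ln T}}\right)^{2/3},\ \frac{Tn}{K^2},\ \frac{T}{K\ln n}\right\}, \label{eq:low}\\
\rho_a(n,K,T)&\leqslant& C\,\min\left\{\ln n+\frac{T\sqrt n}{K},\ \ \ln^2n+\sqrt{T\ln n}+\frac TU\right\}. \label{eq:up}
\end{eqnarray}
The lower bound also holds for randomized coders.
\end{theorem}

The second term of (\ref{eq:low}) is the cost of learning with few contexts. Comparing it with each of the two bounds in (\ref{eq:up}) gives two thresholds.

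\begin{corollary}
Under the assumptions of Theorem 2:
\begin{enumerate}
\item $\rho_a=O(\ln (nT))$ if $K\geqslant T\sqrt n/\ln n$, and only if $K=\Omega(T\sqrt n/\ln^2n)$.
\item For $K\leqslant n$, the rate $\rho_a/(nT)$ is $O(1/K^2)$ if $T\geqslant U^2\ln^2n$, and only if $T=\Omega(U^2/\ln n)$.
\end{enumerate}
\end{corollary}

Up to logarithms, Theorem 1 alone would suggest that $T+\sqrt{nT}$ contexts suffice in the first statement. In the second, a coder with unlimited memory reaches the same rate after about $U$ blocks. Thus the limit on the number of contexts squares the time of convergence.

Bounds (\ref{eq:low}) and (\ref{eq:up}) agree up to logarithmic factors for $T\leqslant K/\sqrt n$ and for $T\geqslant U^2$. In between they can differ by a power of $n$, and we have not determined the true order there. We also leave open the constant in Theorem 1 for $K$ proportional to $n$. All these results are asymptotic, and we make no claim about blocks of $8$ or $16$ bits.

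\section{Design of a Coder for Long Sequences}
The basic element is a {\em ladder}, as in \cite{Samaniego,LR}. An interval of parameters is cut into cells, each cell is given a context (a {\em rung\/}), and the coder moves between neighboring rungs. Suppose that the blocks causing a move to the right have $h$ more ones than those causing the opposite move. By choosing the numbers of these blocks, we can arrange that the stationary law $\pi$ satisfies
\begin{equation}
\frac{\pi(\text{right cell})}{\pi(\text{left cell})}=e^{h(\theta(p)-\theta(r))} \label{eq:ladder}
\end{equation}
for any two cells with a common endpoint $r$.

To reach $1/(2nK)$ with a single ladder we would need $h\sim n$. A deterministic rule cannot do this, because the extreme groups are too small to set the thresholds $r$. We therefore take $h\ll n$ and let one ladder serve about $n/h$ intervals at once. The rung then determines $p$ only up to the choice of an interval, and one more block resolves that choice. This last step is the familiar idea of binning with side information~\cite{WZ}.

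Let
\begin{equation*}
\varepsilon=\ln^{-4}n\,,\qquad h=2\lceil n^{3/4}\rceil\,,\qquad \Lambda=n^{4/5}\,,
\end{equation*}
and let $M\in[K/\ln n,\,K]$ and $G\in[\sqrt n,\,K]$ be integers to be chosen later. Contexts for which no table is specified use the uniform distribution.

\subsection{Final contexts}
There are $G$ final contexts, which are never left. Their tables are $P_r$ with $\varphi(r)=(2i-1)\pi/(4G)$, $i=1,\dots,G$.

\subsection{Shared ladders}
There are two shared ladders, $\nu=0,1$. Ladder $\nu$ uses the weights $\kappa_z=(z+\nu/2)h$, for all integers $z$ with $\varepsilon n/2\leqslant\kappa_z\leqslant n-\varepsilon n/2$. The interval $[\kappa_z,\kappa_{z+1})$ between two such weights is called {\em window\/} $z$. The rungs are the integers $j$ with $|j/M-1/2|\leqslant1/4+\varepsilon$. Put
\begin{equation*}
p_{z,j}=\begin{cases}(\kappa_z+jh/M)/n\,,& z\text{ even},\\ (\kappa_{z+1}-jh/M)/n\,,& z\text{ odd}.\end{cases}
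\end{equation*}
In window $z$, rung $j$ stands for the cell with endpoints $p_{z,j}$ and $p_{z,j+1}$. So the ladder runs in opposite directions in consecutive windows. Starting from the smallest index $z_0$, define
\begin{equation}
\alpha_{z_0,j}=e^{-\Lambda}\binom n{\kappa_{z_0}}\,,\qquad \alpha_{z+1,j}=\alpha_{z,j}\,e^{-h\,\theta(p_{z,j})}\,. \label{eq:alpha}
\end{equation}
On rung $j$, a block of weight $k$ is handled as follows.
\begin{itemize}
\item If it is among the first $\lfloor e^{-3\Lambda}\binom nk\rfloor$ blocks of its group, it is an {\em exit block}. Find the window $z$ containing $k$, and go to the final context nearest to $p_{z,j}$ on the scale $\varphi$. If there is no such window, go to the first final context.
\item If $k=\kappa_z$ with $z$ odd, and the block is among the last $\lfloor\alpha_{z,j+1}\rfloor$ of its group, go to rung $j+1$.
\item If $k=\kappa_z$ with $z$ even, and the block is among the last $\lfloor\alpha_{z,j}\rfloor$ of its group, go to rung $j-1$.
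\item Otherwise, or if the required rung does not exist, stay.
\end{itemize}
By (\ref{eq:size}) below, these sets of blocks exist and are disjoint for large $n$.

\subsection{End ladders and the initial context}
Sources with $p$ near $0$ have a ladder of their own, which is never left. Let
\begin{equation*}
J=\lceil K/\ln n\rceil\,,\qquad h'=\lfloor n/\ln^2n\rfloor\,,\qquad r_j=4\varepsilon\,(j/J)^2\,.
\end{equation*}
Rung $j=0,\dots,J-1$ stands for the cell $[r_j,r_{j+1}]$ and has table $P_{r_{j+1}}$. The move from $j-1$ to $j$ is made on $\lfloor e^{-h'\theta(r_j)}\rfloor$ blocks of weight $\lfloor n/2\rfloor$. The opposite move is made on one block of weight $\lfloor n/2\rfloor-h'$. Other blocks cause no move. This ladder is entered at rung $0$. Exchanging zeros and ones gives the ladder for $p$ near $1$.

The initial context looks at the weight $k$ of the first block. If $k<2\varepsilon n$ or $k>n-2\varepsilon n$, it enters the corresponding end ladder. Otherwise it enters the first rung of a shared ladder that has a window centered within $h/4$ of $k$.

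The total number of contexts is at most
\begin{equation}
G+(1+4\varepsilon)M+2J+3=G+M+o(K)\,. \label{eq:count}
\end{equation}

\section{Design of Coders for Finite Sequences}
We describe two randomized coders whose updates depend on a block only through its weight, and then remove the randomization. Here $a\leqslant p\leqslant1-a$. Contexts for which no table is specified use the KT distribution, which costs $O(\ln n)$ per block.

\subsection{A counter}
Both coders use a standard exponentially weighted average, whose window is doubled at random times as in approximate counting~\cite{Morris}. The counter has an integer precision $B$ and reads numbers $Y\in[0,1]$. It passes through stages $m=1,2,4,\dots,m^*$. In stage $m$ it stores a multiple $u\in[0,1]$ of $1/(Bm)$. Every rounding is to one of the two nearest allowed values, at random and without bias.

The first number read is rounded to give $u$ in stage $1$. After that, each step is:
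\begin{itemize}
\item replace $u$ by $u+(Y-u)/m$, and round;
\item with probability $1/(4m)$, end the stage.
\end{itemize}
The counter has at most $1+4Bm^*$ states.

\subsection{The averaging coder}
Run the counter on $Y=k/n$ with $B=\lfloor\sqrt n\rfloor$, and never end the last stage. The table is $P_r$, where $r$ is the point of $[a,1-a]$ nearest to $u$.

\subsection{The measuring coder}
A {\em probe\/} reads $b=\lceil C_0\ln n\rceil$ blocks, with weights $k_1,\dots,k_b$, where $C_0$ is a large constant. It counts the blocks, and keeps the sum of $y_i=\lfloor24k_i/\sqrt n\rfloor$ modulo $b^2$. This takes at most $b^3$ contexts. On reading the last block, it selects the integer $\Sigma$ in the resulting residue class that is nearest to $b\,y_b$. Its output is $\Sigma/(24b\sqrt n)$, clipped to $[0,1]$. The output is used to choose the next context and is not stored.

The coder works in four steps.
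\begin{enumerate}
\item Run a probe, with output $\tilde p_1$. Consider the statistics $Y=\frac12(1+\cos(k/\sqrt n))$ and $Y=\frac12(1+\sin(k/\sqrt n))$. Choose the one whose mean $\mu(p)$ has the larger value of $|\mu'(\tilde p_1)|$, and remember only this choice.
\item Run the counter on $Y$ with $B=1$, until stage $m^*$ ends. Round $u$ to a multiple of $1/\lceil\sqrt{m^*}\rceil$.
\item Keeping $u$ and the choice, run a second probe, with output $\tilde p_2$. Let $\hat p$ minimize $|\mu(r)-u|$ over $r\in[0,1]$ with $|r-\tilde p_2|\leqslant1/(12\sqrt n)$.
\item In the same update, go to a final context with table $P_r$. Here $r$ is the point nearest to $\hat p$ among $\lceil\sqrt{nm^*}\rceil+1$ equally spaced points from $a$ to $1-a$.
\end{enumerate}
The number of contexts is $O(m^*+b^3\sqrt{m^*}+\sqrt{nm^*})=O(m^*+\sqrt{nm^*})$.

\subsection{Removing the randomization}
Given its weight, a block is uniformly distributed in its group for every source. Following Elias~\cite{Elias}, we use this as the supply of random numbers. For each context and weight, divide the group among the possible next contexts in proportion to the transition probabilities, rounding each share up or down. This defines a deterministic coder with the same contexts and tables.

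\appendix
\section{Proof of Theorem 1}
In Sections A.1 and A.2 the coder may be randomized.

\subsection{Lower bound from the number of tables}
\begin{lemma}
Let $p\neq p'$ lie in $(0,1)$, and write $\varphi=\varphi(p)$, $\varphi'=\varphi(p')$. For every table $Q$,
\begin{equation*}
\max\{D(P_p\|Q),D(P_{p'}\|Q)\}\geqslant\frac{n}{2\left[\cot^2(\varphi-\varphi')+\cot^2(\varphi+\varphi')+n\right]}\,.
\end{equation*}
\end{lemma}

\begin{proof}
Write $P=P_p$ and $P'=P_{p'}$. The average of the two divergences is smallest for $Q=(P+P')/2$. Since $d(x\|\frac12)\geqslant2(x-\frac12)^2$, this average is at least $\frac14\sum_w(P-P')^2/(P+P')$. The Cauchy--Schwarz inequality, with the function $k-n(p+p')/2$, gives
\begin{equation*}
\sum_w\frac{(P-P')^2}{P+P'}\geqslant\frac{n^2(p-p')^2}{n(pq+p'q')+n^2(p-p')^2/2}\,.
\end{equation*}
Finally, $2(pq+p'q')/(p-p')^2=\cot^2(\varphi-\varphi')+\cot^2(\varphi+\varphi')$.
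\end{proof}

Fix $0<a<1/2$. On the scale $\varphi$, the interval $[a,1-a]$ has length $L_a=\pi/2-2\varphi(a)$. Take $K+1$ points of it at spacing $L_a/K$. Two of them have the same best table, so Lemma 1 gives
\begin{equation}
\sup_{a\leqslant p\leqslant1-a}\,\min_s\frac1nD(P_p\|Q_s)\geqslant\frac1{2\left[(K/L_a)^2+n+C_a\right]}\,, \label{eq:cover}
\end{equation}
where $C_a$ depends only on $a$. Since $a$ is arbitrary, $R(n,K)\geqslant(1-o(1))\,\pi^2/(8K^2)$ whenever $K/\sqrt n\to\infty$.

\subsection{Lower bound from the update rule}
Let $0<\beta<1$, and let $\tau$ be an independent random time with $\Pr(\tau=i)=(1-\beta)\beta^{i-1}$, $i\geqslant1$. For a finite Markov chain with transition matrix $\Pi$, the law of $S_\tau$ is row $S_1$ of the matrix $\big(I+\frac\beta{1-\beta}(I-\Pi)\big)^{-1}$. The matrix-forest theorem~\cite{CA} expresses this row as
\begin{equation}
\Pr(S_\tau=s)=\frac{\sum_{F:\,S_1\to s}\mathrm{wt}(F)}{\sum_F\mathrm{wt}(F)}\,,\qquad
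\mathrm{wt}(F)=\prod_{(i,j)\in F}\frac{\beta\,\Pi_{ij}}{1-\beta}\,. \label{eq:forest}
\end{equation}
Here $F$ runs over the spanning forests on the set of states, with edges directed toward the roots. The notation $S_1\to s$ means that $s$ is the root of the tree containing $S_1$.

The use of such formulas for finite-state estimation is due to Leighton and Rivest~\cite{LR}. We combine it with the argument behind the van Trees inequality~\cite{GL}.

\begin{lemma}
Let $\psi(\theta)\in[0,1]$ be continuously differentiable with compact support, and put $\omega=\int_0^1\psi(\theta(p))^2dp$. There is a constant $C_\psi$ such that, for all $n$, $K$, $\beta$ and every coder with $K$ contexts,
\begin{equation*}
\int_0^1\psi^2\,\frac1n\,\E D(P_p\|Q_{S_\tau})\,dp\geqslant\frac{\omega^2}{2(nK+C_\psi)}\,.
\end{equation*}
\end{lemma}

\begin{proof}
Put $v=v(p)=pq$, so that $dp=v\,d\theta$.

We first bound the Fisher information. Each $\Pi_{ij}$ is $q^n$ times a polynomial in $e^\theta$ of degree at most $n$ with non-negative coefficients. So is the constant $1=q^n(1+e^\theta)^n$. Pad each product in (\ref{eq:forest}) with ones, to exactly $K-1$ factors. Then
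\begin{equation*}
\Pr(S_\tau=s)=\frac{\sum_jc_{sj}e^{j\theta}}{\sum_{s',j}c_{s'j}e^{j\theta}}\,,\qquad c_{sj}\geqslant0\,,\quad 0\leqslant j\leqslant n(K-1)\,.
\end{equation*}
So the law of $S_\tau$ is a marginal of an exponential family on pairs $(s,j)$. Its Fisher information about $\theta$ is at most $\mathrm{Var}\,j=\frac d{d\theta}\E j$, whose integral is at most $n(K-1)$. Let $X$ consist of $S_\tau$ and the first $i<n$ bits of an independent block. Each bit adds $v$ to the information, and $\int v\,d\theta=1$. Hence the information $\mathcal I(\theta)$ of $X$ satisfies $\int\mathcal I\,d\theta\leqslant nK$.

Next we bound the loss by a square. With $g(r)=\int_0^rv(x)^{-2/3}dx$, we claim that
\begin{equation}
d(p\|r)\geqslant\tfrac12\,v(p)^{1/3}\,(g(r)-g(p))^2\,. \label{eq:cube}
\end{equation}
Both sides vanish at $r=p$. Comparing their derivatives in $r$, it suffices to show that the mean of $v^{-2/3}$ between $p$ and $r$ is at most $1/(xy)$, where $x^3=v(p)$ and $y^3=v(r)$. The function $v$ lies above its chord, so this mean is at most $3/(x^2+xy+y^2)\leqslant1/(xy)$.

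Now let $r(X)\in(0,1)$ be any estimate. Put $Z=g(r(X))-g(p)$, and let $\dot\ell$ be the $\theta$-derivative of the log-likelihood of $X$. We have $dg/d\theta=v^{1/3}$, so integration by parts gives
\begin{equation*}
\omega=\int\psi^2v^{2/3}\,\frac{dg}{d\theta}\,d\theta=\int\psi\,v^{2/3}\,\E\Big[Z\,\big(2\psi'+\tfrac23(q-p)\psi+\psi\dot\ell\,\big)\Big]d\theta\,.
\end{equation*}
Put $C_\psi=\int(2\psi'+\frac23(q-p)\psi)^2d\theta$. By Cauchy--Schwarz, the identity $\E\dot\ell=0$, and (\ref{eq:cube}),
\begin{equation*}
\omega^2\leqslant(nK+C_\psi)\int\psi^2v^{4/3}\,\E Z^2\,d\theta\leqslant2(nK+C_\psi)\int\psi^2\,\E d(p\|r(X))\,dp\,.
\end{equation*}
Take for $r(X)$ the probability under $Q_{S_\tau}$ that bit $i+1$ is a one, given the first $i$ bits. Averaging over $i=0,\dots,n-1$ and using the chain rule proves the lemma.
\end{proof}

As $\beta\to1$, the quantity $\frac1n\E D(P_p\|Q_{S_\tau})$ converges boundedly to $\lim_T\rho(p,T)/(nT)$. Hence $R(n,K)\geqslant\omega/(2(nK+C_\psi))$. Since $\omega$ can be taken arbitrarily close to $1$, we obtain $R(n,K)\geqslant(1-o(1))/(2nK)$.

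\subsection{Accuracy of a ladder}
\begin{lemma}
Let a subinterval of $[0,1]$ containing $p\in(0,1)$ be cut into finitely many cells of length at most $\sigma$. Let a distribution $\pi$ on the cells satisfy (\ref{eq:ladder}), and let $y$ be the point nearest to $p$ in a cell drawn from $\pi$. Then
\begin{equation*}
\E[\,d(p\|y)+d(y\|p)\,]\leqslant\sigma/h\,.
\end{equation*}
\end{lemma}

\begin{proof}
Number the cells from left to right so that cell $0$ contains $p$. Let $\sigma_-$ and $\sigma_+$ be the lengths of its parts to the left and to the right of $p$, and let $y_j$ be the point of cell $j$ nearest to $p$. For $j>0$, relation (\ref{eq:ladder}) and $e^x\geqslant1+x$ give $\pi_{j-1}-\pi_j\geqslant h\,\pi_j(\theta(y_j)-\theta(p))$. Summation by parts yields
\begin{equation*}
h\sum_{j>0}\pi_j(y_j-p)(\theta(y_j)-\theta(p))\leqslant\sum_{j>0}(y_j-p)(\pi_{j-1}-\pi_j)\leqslant\sigma_+\pi_0+\sigma\sum_{j>0}\pi_j\,.
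\end{equation*}
The same bound holds for $j<0$, with $\sigma_-$ in place of $\sigma_+$. The two right-hand sides add up to at most $\sigma$, and $(y-p)(\theta(y)-\theta(p))=d(p\|y)+d(y\|p)$.
\end{proof}

\subsection{Redundancy of the coder of Section 4}
Call a quantity {\em negligible\/} if it is $O(n^{-A})$ for every $A$, uniformly in the sources considered. The symbol $\tilde O$ hides powers of $\ln n$.

Every table costs $O(\ln n)$ per symbol, so events of negligible probability can be ignored. By Hoeffding's inequality we may thus assume that the first block has $|k-np|\leqslant\varepsilon h/2$. We condition on this block and treat each kind of ladder in turn.

\paragraph{End ladders.}
By symmetry let $p\leqslant3\varepsilon$. For $j\geqslant1$ we have $1\leqslant-\theta(r_j)=O(\ln n)$. So the numbers $e^{-h'\theta(r_j)}$ lie between $e^{h'}$ and $e^{O(n/\ln n)}$. The middle group therefore has enough blocks, and rounding has a negligible relative effect. For $p>0$ the ladder is irreducible. It has polynomially many rungs, so by detailed balance its stationary law equals, up to a negligible relative error, the law (\ref{eq:ladder}) with $h'$ in place of $h$.

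Consider a cell with right endpoint $r$, and let $y$ be its point nearest to $p$. If $p\geqslant r$, then $y=r$. Otherwise (\ref{eq:chi}) and $(\sqrt y-\sqrt p\,)^2\leqslant d(p\|y)$ give
\begin{equation*}
d(p\|r)\leqslant8(\sqrt r-\sqrt p\,)^2\leqslant16\,d(p\|y)+64\,\varepsilon/J^2\,.
\end{equation*}
By Lemma 3 with $\sigma=8\varepsilon/J$, the limiting rate is
\begin{equation}
O\left(\frac{\varepsilon}{Jh'}+\frac{\varepsilon}{J^2}\right)=o\left(\frac1{nK}+\frac1{K^2}\right). \label{eq:end}
\end{equation}
For $p=0$ the coder stays on rung $0$, and the same bound holds.

\paragraph{Moves on a shared ladder.}
Now $\varepsilon\leqslant p\leqslant1-\varepsilon$, and $np$ is within $(1/4+\varepsilon/2)h$ of the center of some window $z$. Thus $p$ lies in one of the cells of this window, and $|np-\kappa_i|\geqslant h/5$ for all $i$.

On $[\varepsilon/3,1-\varepsilon/3]$ the first two derivatives of $\theta$ are $\tilde O(1)$. Hence
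\begin{equation*}
\ln\binom n{\kappa_{i+1}}-\ln\binom n{\kappa_i}=-\sum_{l=1}^h\theta\Big(\frac{\kappa_i+l}{n+1}\Big)=-h\,\theta(p_{i,j})+\tilde O(h^2/n)\,.
\end{equation*}
Over at most $n/h$ windows these errors add up to $\tilde O(h)=o(\Lambda)$. So (\ref{eq:alpha}) gives
\begin{equation}
\alpha_{i,j}=e^{-\Lambda+o(\Lambda)}\binom n{\kappa_i}\,. \label{eq:size}
\end{equation}
Since $\binom n{\kappa_i}\geqslant2^{\varepsilon n/2}$, rounding these numbers has a negligible relative effect.

Fix two adjacent rungs $j-1$ and $j$, and put $t_i=\alpha_{i,j}\,p^{\kappa_i}q^{n-\kappa_i}$. Apart from rounding, the move from $j-1$ to $j$ has probability $\sum_{i\text{ odd}}t_i$, and the opposite move has probability $\sum_{i\text{ even}}t_i$. Because the direction of the ladder alternates, $p_{i-1,j}+p_{i,j}=2\kappa_i/n$. Therefore
\begin{equation*}
\ln\frac{t_{i+1}}{t_{i-1}}=2h\,\big(\theta(p)-\theta(\kappa_i/n)\big)+\tilde O(h^3/n^2)\,.
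\end{equation*}
As $\theta'\geqslant4$, this is at least $\sqrt n$ for $i\leqslant z$, and at most $-\sqrt n$ for $i\geqslant z+1$. So, up to negligible relative errors, one of the two sums is $t_z$ and the other is $t_{z+1}$.

For either parity of $z$, the term $t_{z+1}$ belongs to the move toward the right cell, and
\begin{equation*}
t_{z+1}/t_z=e^{h(\theta(p)-\theta(p_{z,j}))}\,.
\end{equation*}
Hence the walk driven by the non-exit blocks has a stationary law that equals, up to a negligible relative error, the law (\ref{eq:ladder}) on the cells of window $z$. Moreover, each of the weights $\kappa_z$, $\kappa_{z+1}$ has probability $e^{-\tilde O(\sqrt n)}$. By (\ref{eq:size}), every move between adjacent rungs has probability at least $e^{-2\Lambda}$.

\paragraph{Exit from a shared ladder.}
The exit blocks are the same on all rungs. So the exit time, the exit block, and the walk driven by the other blocks are independent. The exit probability lies between $e^{-3\Lambda}/3$ and $e^{-3\Lambda}$. The law of the weight of the exit block is thus at most three times the binomial law, and this weight falls outside window $z$ with negligible probability.

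The law (\ref{eq:ladder}) increases toward the rung $j^*$ whose cell contains $p$. In a birth-and-death chain, the expected time to pass from $j$ to its neighbor toward $j^*$ is the stationary mass of $j$ and the rungs behind it, divided by the stationary flow from $j$ to that neighbor. Here this is at most $2Me^{2\Lambda}$. So, from any starting rung, the coder exits before reaching $j^*$ with probability at most $2M^2e^{-\Lambda}$.

The exit time is geometric. It follows that the law of the rung at exit depends negligibly, in total variation, on the starting rung. For a stationary start this law is the stationary one. We may therefore assume that the rung $j$ at exit has the law (\ref{eq:ladder}).

Let $y$ be the point of its cell nearest to $p$, and let $P_r$ be the final table. Both $y$ and $r$ are within $o(\varepsilon)$ of $p$. For such points $x$ we have, uniformly,
\begin{equation*}
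d(p\|x)\sim d(x\|p)\sim2(\varphi(x)-\varphi(p))^2\,.
\end{equation*}
Lemma 3 with $\sigma=h/(nM)$ gives $\E(\varphi(y)-\varphi(p))^2\leqslant(1+o(1))/(4nM)$. Also,
\begin{equation*}
|\varphi(p_{z,j})-\varphi(y)|=\tilde O\Big(\frac h{nM}\Big)=o\Big(\frac1K\Big)\,,\qquad|\varphi(r)-\varphi(p_{z,j})|\leqslant\frac\pi{4G}\,.
\end{equation*}
By Minkowski's inequality and $G\leqslant K$, the limiting rate is at most
\begin{equation}
(1+o(1))\left(\frac1{\sqrt{2nM}}+\frac{\pi}{\sqrt8\,G}\right)^2. \label{eq:final}
\end{equation}
By (\ref{eq:end}), this bound covers the end ladders too. So it holds uniformly for $0\leqslant p\leqslant1$.

\paragraph{Choice of parameters.}
If $K/n\to\infty$, take $G=\lceil K^{3/4}n^{1/4}\rceil$, so that $\sqrt{nK}\ll G\ll K$. By (\ref{eq:count}) we can take $M=(1-o(1))K$, and (\ref{eq:final}) becomes $(1+o(1))/(2nK)$.

If $K/n\to0$, take $M=\lceil K\max\{\sqrt{K/n},\,1/\ln n\}\rceil$, so that $K^2/n\ll M\ll K$. We can take $G=(1-o(1))K$, and (\ref{eq:final}) becomes $(1+o(1))\,\pi^2/(8K^2)$.

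In all cases $M=G=\lfloor K/3\rfloor$ gives $O(\frac1{K^2}+\frac1{nK})$. Together with Sections A.1 and A.2, this proves Theorem 1.

\section{Proof of Theorem 2}
Constants in this appendix depend only on $a$ and $\gamma$.

\subsection{Lower bounds}
Fix a coder, possibly randomized. Let $\rho=\sup_{a\leqslant p\leqslant1-a}\rho(p,T)$ and $\delta=\rho/T$. By Lemma 1, for $p,p'\in[a,1-a]$ and every table $Q$,
\begin{equation}
\max\{D(P_p\|Q),D(P_{p'}\|Q)\}\geqslant c_1\min\{1,\;n(p-p')^2\}\,. \label{eq:sep}
\end{equation}

\paragraph{First, third and fourth terms.}
Applying (\ref{eq:sep}) to the initial table gives $\rho\geqslant c$. Since $K\geqslant\sqrt n$, inequality (\ref{eq:cover}) gives $\rho\geqslant c\,Tn/K^2$.

For the fourth term, let $C'=2\gamma+2$. We may assume $T>C'\ln n$, since otherwise the first term suffices. Replace each $Q_s$ by $(1-K^{-2})Q_s+K^{-2}2^{-n}$. This adds at most $2K^{-2}$ to each divergence, and makes all of them at most $2n$. With $\beta=1-C'\ln n/T$ we get, for $p\in[a,1-a]$,
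\begin{equation*}
\E D(P_p\|Q_{S_\tau})\leqslant(1-\beta)\rho+2K^{-2}+2n\beta^T\leqslant\frac{C'\rho\ln n}{T}+\frac3{K^2}\,.
\end{equation*}
Apply Lemma 2 with a fixed non-zero $\psi$ that vanishes for $p\notin[a,1-a]$. It shows that the left side is at least $c/K$ for some $p$ in this interval. Hence $\rho\geqslant c\,T/(K\ln n)$.

\paragraph{Second term.}
Let $c_0$ be a small constant, to be fixed after the constants $C_1$, $C_2$ below. If $\rho^2\geqslant c_0T$, then multiplying by $\rho\geqslant c\,Tn/K^2$ gives the bound. So assume $\rho\,\delta=\rho^2/T<c_0$. Since $\rho\geqslant c$, this makes $\delta$ as small as we wish.

Define two sets of contexts:
\begin{equation*}
E_p=\{s:D(P_p\|Q_s)\leqslant50\,\delta\}\,,\qquad A_p=\{s:D(P_p\|Q_s)\leqslant C_2\,\rho\,\delta\}\,.
\end{equation*}
We will show that, for every $p\in[a,1/2]$,
\begin{equation}
|A_p|\geqslant\frac{c}{\sqrt{\delta\ln T}}\,. \label{eq:own}
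\end{equation}
The idea is that too few blocks are read outside $A_p$ to tell $p$ from a nearby source, so this work must be done inside $A_p$.

Let $p'=p+C_1\sqrt{\delta/n}$, where $c_1C_1^2>50$. For small $c_0$ we have $p'\leqslant1-a$ and $n(p'-p)^2\leqslant1$. By (\ref{eq:sep}), the sets $E_p$ and $E_{p'}$ are disjoint. Take $\tau$ as in Section A.2, with $\beta=1-1/T$. Then $\Pr(\tau>T)\leqslant1/e$ and $\Pr(\tau=i)\leqslant1/T$. Under source $p$, Markov's inequality gives
\begin{equation}
\Pr(\tau\leqslant T,\ S_\tau\in E_p)\geqslant1-\frac1e-\frac1{50}>0.61\,. \label{eq:hit}
\end{equation}
The same holds for $E_{p'}$ under source $p'$.

Consider two ways of feeding the coder. In experiment 0 all blocks have law $P_{p'}$. In experiment 1 a block has law $P_p$ if the current context is in $A_p$, and law $P_{p'}$ otherwise.

Under source $p$, the expected number of the first $T$ contexts that lie outside $A_p$ is at most $1/(C_2\delta)$. By the chain rule and (\ref{eq:chi}), the relative entropy of the first $T$ steps under source $p$, with respect to experiment 1, is at most
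\begin{equation*}
\frac{n\,d(p\|p')}{C_2\,\delta}\leqslant\frac{C_1^2}{a(1-a)\,C_2}\,.
\end{equation*}
Choose $C_2$ so large that, by Pinsker's inequality, the total variation distance is at most $0.01$. Then the event in (\ref{eq:hit}) has probability at least $0.60$ in experiment 1.

Next modify both experiments. In contexts of $A_p$, condition the block on $|k-np|\leqslant C_3\sqrt{n\ln T}$. By Hoeffding's inequality we can choose $C_3$ so that this condition fails with probability at most $0.01/T$ under both $P_p$ and $P_{p'}$. The laws of the first $T$ steps then change by at most $0.01$. Since $E_p$ and $E_{p'}$ are disjoint, the modified experiments satisfy
\begin{equation}
\Pr\nolimits_1(S_\tau\in E_p)\geqslant0.59\,,\qquad\Pr\nolimits_0(S_\tau\in E_p)\leqslant0.40\,. \label{eq:gap}
\end{equation}

The likelihood ratio of the two conditioned block laws is proportional to $e^{k(\theta(p)-\theta(p'))}$. It therefore lies between $e^{-\xi}$ and $e^{\xi}$, where
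\begin{equation*}
\xi=2C_3\sqrt{n\ln T}\;|\theta(p)-\theta(p')|=O\big(\sqrt{\delta\ln T}\big)\,.
\end{equation*}
So the two transition matrices agree in the rows outside $A_p$, and their other entries differ by factors of at most $e^\xi$. A forest has at most one edge leaving each context. By (\ref{eq:forest}), the two probabilities in (\ref{eq:gap}) differ by a factor of at most $e^{2\xi|A_p|}$ (for similar estimates see \cite{HC,OC}). This proves (\ref{eq:own}).

Finally, take $c_0<c_1/C_2$. By (\ref{eq:sep}), two sets $A_p$ are disjoint whenever their parameters differ by more than $\sqrt{C_2\rho\delta/(c_1n)}$. The interval $[a,1/2]$ thus supplies at least $c\sqrt{n/(\rho\delta)}$ disjoint sets. By (\ref{eq:own}),
\begin{equation*}
K\geqslant c\,\sqrt{\frac n{\rho\,\delta}}\cdot\frac1{\sqrt{\delta\ln T}}=\frac{c\,T\sqrt n}{\rho^{3/2}\sqrt{\ln T}}\,,
\end{equation*}
which gives the second term of (\ref{eq:low}).

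\subsection{Upper bounds}
\paragraph{The counter.}
Suppose its inputs are independent, with mean $\mu$ and variance at most $1/(4B^2)$. Let $e_i$ be the mean of $(u-\mu)^2$ after $i$ steps of stage $m$, given that the stage lasts that long. Rounding adds variance at most $1/(4B^2m^2)$, so
\begin{equation*}
e_{i+1}\leqslant\Big(1-\frac1m\Big)e_i+\frac1{2B^2m^2}\,,\qquad\text{hence}\qquad e_i\leqslant\Big(1-\frac1m\Big)^ie_0+\frac1{2B^2m}\,.
\end{equation*}
The length $L$ of the stage is independent of the inputs and the roundings. It satisfies $\E L=4m$ and $\E(1-1/m)^L\leqslant1/4$. If $e_0\leqslant2/(B^2m)$, then the mean squared error at the end of the stage is at most $1/(B^2m)$, which is the same hypothesis for stage $2m$. The hypothesis holds for $m=1$, and so for all stages. In particular, $e_i\leqslant3/(B^2m)$ throughout stage $m$.

\paragraph{The averaging coder.}
Here $\mathrm{Var}\,Y\leqslant1/(4n)\leqslant1/(4B^2)$. By (\ref{eq:chi}), a block encoded in stage $m$ costs $O(1/m)$ on average. So each stage before the last costs $O(1)$ in total, the last one costs $O(T/m^*)$, and the first block costs $O(\ln n)$. Let $m^*$ be the largest power of two with $1+4Bm^*\leqslant K$. There are $O(\ln n)$ stages, and we obtain $\rho=O(\ln n+T\sqrt n/K)$.

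\paragraph{The measuring coder.}
A probe recovers $\Sigma=\sum y_i$ correctly if $|y_i-y_b|<b/2$ for all $i$. In that case its output is within $1/(24\sqrt n)$ of $\sum k_i/(bn)$. By Hoeffding's inequality, for $C_0$ large enough the output is within $1/(12\sqrt n)$ of $p$, except with probability $O(n^{-\gamma-1})$. Every table costs $O(n)$ per block, so failures of the two probes contribute $O(1)$ to $\rho$.

Let $\zeta(p)=\E e^{\mathrm{i}k/\sqrt n}=(q+pe^{\mathrm{i}/\sqrt n})^n$. For all $p\in[0,1]$,
\begin{equation*}
|\zeta'(p)|\geqslant2n\,\sin\Big(\frac1{2\sqrt n}\Big)\cos^{n-1}\Big(\frac1{2\sqrt n}\Big)\geqslant0.8\sqrt n\,,\qquad|\zeta''(p)|\leqslant n\,.
\end{equation*}
The function $2\mu-1$ is the real or the imaginary part of $\zeta$. So step 1 ensures $|\mu'(\tilde p_1)|\geqslant\sqrt n/4$, and hence $|\mu'|\geqslant\sqrt n/8$ within distance $1/(4\sqrt n)$ of $\tilde p_1$. If both probes succeed, the interval searched in step 3 contains $p$ and lies in this neighborhood. Therefore
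\begin{equation*}
|\hat p-p|\leqslant\frac8{\sqrt n}\,|\mu(\hat p)-\mu(p)|\leqslant\frac{16}{\sqrt n}\,|u-\mu(p)|\,.
\end{equation*}
For either choice of statistic, $\E(u-\mu(p))^2=O(1/m^*)$. By (\ref{eq:chi}), the final table costs $O(1/m^*)$ per block on average.

The expected number of blocks encoded before a final context is reached is $O(\ln n+m^*)$, and each costs $O(\ln n)$. Thus
\begin{equation*}
\rho=O\big(\ln^2n+m^*\ln n+T/m^*\big)\,.
\end{equation*}
The coder has at most $K$ contexts if $m^*\leqslant c_2U$, for a small constant $c_2$. We have $c_2U\geqslant1$ once the constant $C$ in the theorem is large. Take for $m^*$ the largest power of two not exceeding $\min\{c_2U,\,1+\sqrt{T/\ln n}\}$. This gives the second bound in (\ref{eq:up}).

\paragraph{Deterministic versions.}
Given a context and a weight $k$, the rounding in Section 5.4 changes the law of the next context by at most $K/\binom nk$ in total variation. The average of this over $k$ is
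\begin{equation*}
K\sum_{k=0}^np^kq^{n-k}\leqslant K(n+1)(1-a)^n\,.
\end{equation*}
So the law of $(S_1,\dots,S_T)$ changes by at most $TK(n+1)(1-a)^n$. Since $K,T\leqslant n^\gamma$ and every table costs $O(n)$ per block, $\rho$ changes by $o(1)$. This completes the proof of Theorem 2.

\begin{thebibliography}{99}
\bibitem{BOS} T.~Berg, O.~Ordentlich, and O.~Shayevitz, Deterministic finite-memory bias estimation, {\em Proc. COLT}, 2021; arXiv:2206.09390.
\bibitem{Survey} T.~Berg, O.~Ordentlich, and O.~Shayevitz, Statistical inference with limited memory: a survey, arXiv:2312.15225.
\bibitem{BG} M.~Bondaschi and M.~Gastpar, Batch universal prediction, arXiv:2402.03901.
\bibitem{CA} P.~Chebotarev and R.~Agaev, Forest matrices around the Laplacian matrix, {\em Linear Algebra Appl.} 356 (2002), 253--274.
\bibitem{Elias} P.~Elias, The efficient construction of an unbiased random sequence, {\em Ann. Math. Statist.} 43 (1972), 865--870.
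\bibitem{GL} R.~D.~Gill and B.~Y.~Levit, Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound, {\em Bernoulli} 1 (1995), 59--79.
\bibitem{Hellman} M.~E.~Hellman, Finite-memory algorithms for estimating the mean of a Gaussian distribution, {\em IEEE Trans. Inform. Theory} 20 (1974), 382--384.
\bibitem{HC} M.~E.~Hellman and T.~M.~Cover, Learning with finite memory, {\em Ann. Math. Statist.} 41 (1970), 765--782.
\bibitem{KT} R.~E.~Krichevsky and V.~K.~Trofimov, The performance of universal encoding, {\em IEEE Trans. Inform. Theory} 27 (1981), 199--207.
\bibitem{LR} F.~T.~Leighton and R.~L.~Rivest, Estimating a probability using finite memory, {\em IEEE Trans. Inform. Theory} 32 (1986), 733--742.
\bibitem{CABAC} D.~Marpe, H.~Schwarz, and T.~Wiegand, Context-based adaptive binary arithmetic coding in the H.264/AVC video compression standard, {\em IEEE Trans. Circuits Syst. Video Technol.} 13 (2003), 620--636.
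\bibitem{MF} E.~Meron and M.~Feder, Finite-memory universal prediction of individual sequences, {\em IEEE Trans. Inform. Theory} 50 (2004), 1506--1523.
\bibitem{Morris} R.~Morris, Counting large numbers of events in small registers, {\em Comm. ACM} 21 (1978), 840--842.
\bibitem{OC} C.~A.~O'Cinneide, Entrywise perturbation theory and error analysis for Markov chains, {\em Numer. Math.} 65 (1993), 109--120.
\bibitem{QCoder} W.~B.~Pennebaker, J.~L.~Mitchell, G.~G.~Langdon, and R.~B.~Arps, An overview of the basic principles of the Q-Coder adaptive binary arithmetic coder, {\em IBM J. Res. Develop.} 32 (1988), 717--726.
\bibitem{RF} D.~Rajwan and M.~Feder, Universal finite memory machines for coding binary sequences, {\em Proc. Data Compression Conference}, 2000.
\bibitem{Reznik} Y.~A.~Reznik, Practical binary adaptive block coder, arXiv:cs/0701079, 2007.
\bibitem{Rissanen} J.~Rissanen, Universal coding, information, prediction, and estimation, {\em IEEE Trans. Inform. Theory} 30 (1984), 629--636.
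\bibitem{Ryabko} B.~Ya.~Ryabko, Data compression using an ``imaginary sliding window'', {\em Probl. Inform. Transm.} 32 (1996).
\bibitem{Samaniego} F.~J.~Samaniego, Estimating a binomial parameter with finite memory, {\em IEEE Trans. Inform. Theory} 19 (1973), 636--643.
\bibitem{WZ} A.~D.~Wyner and J.~Ziv, The rate-distortion function for source coding with side information at the decoder, {\em IEEE Trans. Inform. Theory} 22 (1976), 1--10.
\end{thebibliography}

\end{document}
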